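# The non-Gaussian cost of learning fermionic interactions at the Heisenberg limit under particle loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameters of a Fermi-Hubbard Hamiltonian can be learned to error $\varepsilon$ in evolution time $O(1/\varepsilon)$, the Heisenberg limit, with Gaussian states, fermionic linear optics and occupation measurements. We ask what must be added to these resources when the system loses particles at a rate $\gamma$. With Gaussian resources alone, the optimal worst-case time for learning the on-site interactions becomes $\Theta(\gamma/\varepsilon^2)$. Non-Gaussian gates restore the Heisenberg limit, and the number necessary and sufficient for $N$ sites is $\Theta(N\gamma^2/\varepsilon^2)$. Per site, this is the square of the $O(\gamma/\varepsilon)$ particles that are lost. Both lower bounds allow unlimited noiseless ancillae, arbitrarily fast linear optics, intermediate measurements and feedforward. The gate bound holds near every Hubbard Hamiltonian, so the system's own interactions cannot replace the gates. If losses are heralded, linear optics alone reaches the Heisenberg limit.

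## I. Introduction

Learning a Hamiltonian from its dynamics is a basic step in characterizing a quantum simulator. The usual cost measure is the total evolution time needed for error $\varepsilon$. Short experiments give the standard quantum limit $1/\varepsilon^2$, while long coherent ones can give the Heisenberg limit $1/\varepsilon$. The latter has been reached for many-body systems of qubits [1], bosons [2] and fermions [3, 4]. The protocol of Mirani and Hayden [4] learns an interacting Hubbard model with free-fermion operations only: Gaussian states, fermionic linear optics (FLO) and occupation measurements. It tolerates errors in preparation and measurement, but assumes unitary evolution.

Trapped fermions, however, get lost. Under Markovian noise and unrestricted control, a coefficient can be learned at the Heisenberg limit exactly when its term lies outside the span of the identity, the jump operators $L_j$, their adjoints and the products $L_j^\dagger L_k$ [5, 6]. For particle loss this excludes the hopping amplitudes and chemical potentials. The on-site interaction survives, as does a bosonic Kerr term [5]. For qubits, stabilizer codes turn this criterion into learning algorithms [7, 8], and Clifford operations suffice [8]. It is natural to ask whether Gaussian operations play the same role for fermions and, if they do not, how many non-Gaussian gates are needed.

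The closest result is due to Tang et al. [9]. They showed that a fermionic code of distance $d\ge3$ contains no Gaussian state, gave an approximate version, and proved that unitarily preparing a codeword with $k$ logical qubits takes $\Omega(d+k)$ non-Gaussian gates. A bosonic no-go theorem appears in [10]. Such results constrain codes, whereas a learner need not use a code and can call a black box that is itself non-Gaussian. For a code of constant size, the gate bound is also constant. Metrology with restricted or infrequent control has been studied for qubits [11, 12].

In this work we determine the cost of the learning task itself. A natural guess is one non-Gaussian gate per lost particle, or $\gamma/\varepsilon$ per site. One might even hope for none, since a quartic interaction and FLO are together universal [13]. The answer is $\Theta(\gamma^2/\varepsilon^2)$ per site.

Our protocols combine familiar tools: reshaping [1, 4], Majorana codes [14], correction of detected jumps [15] and robust phase estimation (RPE) [16]. The main contribution is the pair of lower bounds. They use the freedom to act on a purifying environment [17], and the fact that a local gate disturbs only $O(1)$ Gaussian modes [18]. Several functions of the covariance spectrum are known to be monotone under Gaussian measurements [19–21]. We need monotones that also distinguish the learner's modes from the environment, and we construct them as weighted quasiparticle numbers.

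Section II A states the results. Sections II B and II C give the protocols, and Sections II D to II F prove the lower bounds. Section III discusses open questions. Four appendices contain the supporting estimates.

## II. Results

### A. Model and statement of results

We consider the Hubbard Hamiltonian on an arbitrary graph with $N$ sites,

$$H=\sum_{\langle i,j\rangle,\sigma}h_{ij\sigma}a^\dagger_{i\sigma}a_{j\sigma}+\sum_{i,\sigma}\omega_{i\sigma}n_{i\sigma}+\sum_i\xi_iV_i,\qquad V_i=n_{i\uparrow}n_{i\downarrow},$$

with coefficients of modulus at most $1$. The black box implements

$$\dot\rho=-i[H,\rho]+\gamma\sum_{i,\sigma}\Big(a_{i\sigma}\rho\,a_{i\sigma}^\dagger-\tfrac12\{n_{i\sigma},\rho\}\Big),\tag{1}$$

where $\gamma\in(0,1]$ is known. A *protocol* starts from the vacuum of the system and of any finite number of noiseless fermionic ancillae. It is a finite decision tree built from the following operations:

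1. run the black box for a chosen time;
2. apply any FLO unitary, that is, one generated by a quadratic Hamiltonian;
3. measure the occupation of a mode;
4. apply a *non-Gaussian gate*, meaning any parity-preserving unitary on at most four modes.

Each choice may depend on earlier outcomes and on random bits. Let $T$ be the total evolution time and $K$ the number of non-Gaussian gates, both maximized over branches. The protocol *learns the interactions* on a set of Hamiltonians if its estimates satisfy $\mathbb E(\hat\xi_i-\xi_i)^2\le\varepsilon^2$ for every $i$ and every Hamiltonian in the set.

**Theorem 1.** *Let $\varepsilon\le\gamma^3$. With $O(N)$ ancillae and no knowledge of $h$ or $\omega$, the interactions can be learned with either of the following resources:*

*(a) $T=O(1/\varepsilon)$ and $K=O(N\gamma^2/\varepsilon^2)$;*

*(b) $T=O(\gamma/\varepsilon^2)$ and $K=0$.*

*(c) If each call to the black box also reports which modes lost a particle, then $T=O(1/\varepsilon)$ and $K=0$ suffice.*

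The lower bounds hold even when almost everything is known. The *cube at $\xi^0$* consists of the $2^N$ Hamiltonians with any fixed $h,\omega$ and with $\xi_i\in\{\xi_i^0,\xi_i^0+8\varepsilon\}\subset[-1,1]$.

**Theorem 2.** *There is a universal constant $\kappa_0>0$ such that the following hold.*

*(a) Every protocol that learns the interactions on the cube at $\xi^0=0$ satisfies*

$$T\ge\frac{\kappa_0\,\gamma}{\varepsilon^2(1+K/N)}.$$

*(b) Let $\theta\ge1$ and $\varepsilon\le\kappa_0\gamma^3/\theta^8$. For any $\xi^0$, every protocol that learns the interactions on the cube at $\xi^0$ in time $T\le\theta/\varepsilon$ satisfies*

$$K\ge\frac{\kappa_0\,N\gamma^2}{\theta^3\varepsilon^2}.$$

Thus the time in Theorem 1(b) is optimal, even if $O(1)$ non-Gaussian gates per site are allowed. The gate count in Theorem 1(a) is optimal in $N$, $\gamma$ and $\varepsilon$ once $\varepsilon/\gamma^3$ is below a constant. Taking the largest allowed $\theta$ also shows that a Gaussian protocol needs $T=\Omega(\gamma^{3/8}\varepsilon^{-9/8})$ near every Hamiltonian, including strongly interacting ones.

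Throughout, $A\lesssim B$ means $A\le CB$ for a universal constant $C$.

### B. Learning the interactions with non-Gaussian gates

On one site, write $a_\uparrow=(\chi_1+i\chi_2)/2$ and $a_\downarrow=(\chi_3+i\chi_4)/2$ in terms of Majorana operators. The site parity is $P=-\chi_1\chi_2\chi_3\chi_4$, and $V=(P-1)/4+(n_\uparrow+n_\downarrow)/2$.

We first reshape the dynamics. Conjugate each short segment of evolution by an independent, uniformly random even Majorana monomial on every site. These monomials are FLO unitaries. As the segments shrink, the averaged evolution converges to that of the averaged generator, and we take them short enough that the difference is negligible. All quadratic terms of $H$ average to constants, and the cross terms of the dissipator average to zero. Each site therefore evolves separately under

$$\dot\rho=-i\frac\xi4[P,\rho]+\frac\gamma4\sum_{j=1}^4(\chi_j\rho\chi_j-\rho).$$

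Attach ancilla Majoranas $\chi'_1,\dots,\chi_4'$ and put $s_j=i\chi_j\chi_j'$. The conditions $s_1=s_2=s_3=s_4$ define a qubit with logical operators $\bar Z=s_1$ and $\bar X=P$. We start in the Gaussian state with all $s_j=1$.

After each interval $\tau$, measure the three checks $s_js_{j+1}$. After an FLO change of basis, a check is the joint parity of two modes. It can be read out with two gates $e^{i\pi nn'}$ that couple these modes to one arm of a single-particle ancilla interferometer. An error $\chi_j$ flips only $s_j$, and is corrected by the FLO unitary $\chi_j\chi_0$, where $\chi_0$ belongs to a spare mode. For any other nontrivial syndrome, apply a monomial that restores the code space.

A round without errors applies $e^{-i\xi\tau P/4}$. A round with one error, at a uniformly distributed time $u\in[0,\tau]$, applies $e^{-i\xi(2u-\tau)P/4}$. Two or more errors occur with probability $O(\gamma^2\tau^2)$. Up to terms of that order, the logical channel multiplies the coherence between $P=\pm1$ by

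$$(1-\gamma\tau)e^{-i\xi\tau/2}+\gamma\tau\big(1+O(\tau^2)\big)=e^{-i\xi\tau(1-\gamma\tau)/2}+O(\gamma\tau^3).$$

Given $t$, use $r=\lceil C(1+\gamma^2t^2+\gamma^{1/2}t^{3/2})\rceil$ rounds. For large $C$ there is a $\tau\le4t/r$ with $r\tau(1-\gamma\tau)=2t$. The rounds then implement $e^{-i\xi t\bar X/2}$ with error $O(\gamma^2t^2/r+\gamma t^3/r^2)$, an arbitrarily small constant. Measuring $\bar Z$, with or without a preceding gate $e^{i\pi P/4}$, gives the signals $\sin\xi t$ and $\cos\xi t$.

Apply RPE (Appendix D) on all sites in parallel, with $t=2^j$ up to $O(1/\varepsilon)$. This gives $T=O(1/\varepsilon)$ and

$$K\lesssim N\big(1+\log^2(1/\varepsilon)+\gamma^2\varepsilon^{-2}+\gamma^{1/2}\varepsilon^{-3/2}\big)\lesssim N\gamma^2/\varepsilon^2,$$

where the last step uses $\varepsilon\le\gamma^3$. This proves Theorem 1(a).

### C. Learning the interactions with Gaussian operations

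Here we reshape only with random site parities. This removes the hopping and leaves the rest of Eq. (1) unchanged.

*1. Unheralded loss.* Using an ancilla $\tilde a$, prepare $(1+a_\uparrow^\dagger\tilde a^\dagger)|0\rangle/\sqrt2$ and evolve for a time $t\le1/\gamma$. If the $\downarrow$ mode starts empty, then $\langle\tilde aa_\uparrow\rangle=\frac12e^{-i\omega_\uparrow t-\gamma t/2}$. If it starts full, then $\langle\tilde aa_\uparrow n_\downarrow\rangle=\frac12e^{-i(\omega_\uparrow+\xi)t-3\gamma t/2}$. The real and imaginary parts are measurable with FLO and occupation measurements, and the damping factors are known and bounded below. By Appendix D, both frequencies, and hence $\xi$, are learned in time $O(\gamma/\varepsilon^2)$. This proves Theorem 1(b).

*2. Heralded loss.* Let $\Pi$ project onto $i\chi_2\chi_3=1$. Then

$$\Pi n_\sigma\Pi=\tfrac12\Pi,\qquad P\Pi=i\chi_1\chi_4\Pi,\qquad a_\uparrow\Pi=\tfrac12(\chi_1-\chi_3)\Pi,\qquad a_\downarrow\Pi=\tfrac i2(\chi_4-\chi_2)\Pi.$$

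On this subspace each loss acts as a known Majorana operator, which FLO can undo with a spare mode. After each interval $\tau$, undo any reported loss and measure $i\chi_2\chi_3$. The result is $e^{-i\xi\tau P/4}$ up to an error $O(\tau^2)$, so the accumulated error vanishes as $\tau\to0$. The logical operators $i\chi_1\chi_4$ and $i\chi_1\chi_1'$ are quadratic, so RPE uses only Gaussian operations. This proves Theorem 1(c).

### D. Tracking the progress of an arbitrary protocol

#### 1. Purifying the experiment

Put $\delta=8\varepsilon$. Introduce $N$ bookkeeping qubits in a uniform superposition of their values $z_i\in\{0,1\}$, and set $\xi_i=\xi_i^0+\delta z_i$.

Replace each call to the black box by a Trotter product. A step of length $\tau$ consists of an FLO unitary for the quadratic part of $H$, followed by one *site step* for each site. A site step applies loss to the $\uparrow$ mode, then loss to the $\downarrow$ mode, and then $e^{-i\tau\xi_iV_i}$. On every branch the site steps have total length at most $NT$. For a fixed protocol the outcome distribution converges as the step lengths tend to zero. We omit errors that vanish in this limit. Their constants may depend on the parameters, but not on the number of steps.

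Loss on a mode $a$ is a beamsplitter $U$ with a fresh empty mode $b$:

$$U^\dagger aU=\sqrt{1-p}\,a-\sqrt p\,b,\qquad U^\dagger bU=\sqrt{1-p}\,b+\sqrt p\,a,\qquad p=1-e^{-\gamma\tau}\ge\gamma\tau/2.$$

In particular, for any vector $\phi$ in which $b$ is empty,

$$\|bU\phi\|\le\sqrt p\,\|\phi\|.\tag{2}$$

Let $S$ denote the system and ancilla modes, and $E$ all the modes $b$. Given the classical record so far, the global state $\Psi$ is pure. We write $\langle\cdot\rangle$ for expectations in $\Psi$ and $\mathbb E$ for the average over records.

In each site step we insert a *compensating unitary* $e^{i\delta\tau z_iF}$ after the losses. Here $F$ is any even Hermitian operator on $E$, and it may depend on the record. For each $z$, this leaves the distribution $q_z$ of the record unchanged.

Let $\sigma_i=|0\rangle\langle1|$ and $X_i=\sigma_i+\sigma_i^\dagger$ act on qubit $i$. Initially $\langle X_i\rangle=1$. At the end, $\mathbb E\langle X_i\rangle$ is at most the average of $\sum_x\sqrt{q_z(x)q_{z'}(x)}$ over pairs $z,z'$ that differ only in bit $i$. Thresholding $\hat\xi_i$ distinguishes such a pair with both error probabilities at most $1/16$. By Cauchy–Schwarz the sum is then at most $1/2$.

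Only the interaction and compensation at site $i$ change $\mathbb E\langle X_i\rangle$. Together they replace $\sigma_i$ by $\sigma_ie^{-i\delta\tau(V_i-F)}$. Since $|e^{-iy}-1+iy|\le y^2/2$, every successful protocol obeys

$$N\lesssim\mathbb E\sum_{\text{site steps}}\Big(\delta\tau\,\big|\langle\sigma_i(V_i-F)\rangle\big|+\delta^2\tau^2\big\langle(V_i-F)^2\big\rangle\Big),\tag{3}$$

with expectations taken just after the two losses.

#### 2. Counting quasiparticles

Let $\mathcal V$ be the complex span of all creation and annihilation operators, with inner product $(x,y)=\{x^\dagger,y\}$ and norm $|x|$. Put $\|x\|_\Psi^2=\langle x^\dagger x\rangle\le|x|^2$. A pure Gaussian state $\Omega$ is specified by the subspace $\mathcal N\subset\mathcal V$ that annihilates it. The elements of $\mathcal N$ anticommute, and $\mathcal V=\mathcal N\oplus\mathcal N^\dagger$ is an orthogonal decomposition. If $\mathcal P$ projects onto $\mathcal N$, then

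$$x=\mathcal Px+\big(\mathcal P(x^\dagger)\big)^\dagger.\tag{4}$$

Along each branch we carry such a *reference* $\mathcal N$, starting from the vacuum. A fresh mode $b$ is added to $\mathcal N$, and FLO unitaries and beamsplitters act by $\mathcal N\mapsto U\mathcal NU^\dagger$. Interactions and compensations leave $\mathcal N$ fixed.

We use two kinds of weighted quasiparticle number. The first is

$$\Phi_0=\sum_e\|\mathcal Pe\|_\Psi^2,$$

summed over an orthonormal basis of $\mathcal V_S$, the part of $\mathcal V$ belonging to $S$. The second, for a positive definite form $M$, is

$$\Phi_M=\sum_k\|c_k\|_\Psi^2,$$

summed over an $M$-orthonormal basis of $\mathcal N$. The following lemma handles all adaptivity, and is proved in Appendix A.

**Lemma 1.** *When a mode of $S$ is measured, the reference can be updated so that $\Phi_0$ does not increase on average. Under the same update, neither does $\Phi_M$ for any $M(c)\propto|c|^2+|Dc|^2$, where $D$ is a linear map vanishing on $\mathcal V_S$.*

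We also need the effect of changing $\Psi$ at fixed $\mathcal N$. We have $\Phi_M=\|\mathcal X\|_{\rm HS}^2$, where $\mathcal X$ is the map $c\mapsto c\Psi$ on $(\mathcal N,M)$. Let $G$ be an even unitary on $O(1)$ modes, possibly controlled by $z$, and put $\mathcal Yc=(G^\dagger cG-c)\Psi$. Then $\mathcal Y$ has rank $O(1)$, so replacing $\Psi$ by $G\Psi$ gives

$$\Delta\Phi_M=2\,\mathrm{Re}\,\mathrm{tr}\,\mathcal X^\dagger\mathcal Y+\|\mathcal Y\|_{\rm HS}^2\lesssim\|\mathcal X^\dagger\mathcal Y\|+\|\mathcal Y\|^2.\tag{5}$$

The same upper bound holds for $\Phi_0$ with $M=|\cdot|^2$, because $\Phi_0$ is the trace of $\mathcal X^\dagger\mathcal X$ against a matrix between $0$ and $1$.

### E. Bounding the evolution time

For a site step, define

$$\eta^2=\sum_{e\in\{a_\uparrow,a_\uparrow^\dagger,a_\downarrow,a_\downarrow^\dagger\}}\|\mathcal Pe\|_\Psi^2.$$

We follow $\Phi_0$, which is nonnegative and starts at zero. FLO unitaries on $S$ preserve it, and measurements do not increase it on average. By Eq. (5), a non-Gaussian gate at fixed $\mathcal N$ adds $O(1)$. A fresh mode satisfies $\mathcal Pb=b$, $b\Psi=0$ and $\mathcal P(b^\dagger)=0$. Hence the losses multiply each term of $\eta^2$ by $1-p$, and lower $\Phi_0$ by $p\eta^2$.

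For the interaction, $\mathcal Yc=i\tau\xi_i[V_i,c]\Psi+O(\tau^2)$. When $|c|\le1$, the commutator is an odd polynomial in the site operators with bounded coefficients. Expand it using Eq. (4) and put it in normal order. Each term either ends in some $\mathcal Pe$ or begins with some $(\mathcal Pe)^\dagger$. The latter anticommutes with $c'^\dagger$ for every $c'\in\mathcal N$. Therefore

$$|\langle\xi_i\,c'^\dagger[V_i,c]\rangle|\lesssim\delta\eta\qquad\text{for unit }c,c'\in\mathcal N,$$

since $|\xi_i|\le\delta$ on the cube at zero. By Eq. (5), the interaction adds $O(\delta\tau\eta)$.

Let $I=\mathbb E\sum\tau\eta^2$, so that $\mathbb E\sum\tau\eta\le\sqrt{NTI}$. Adding the contributions gives $\gamma I\lesssim K+\delta\sqrt{NTI}$, and hence

$$I\lesssim K/\gamma+\delta^2NT/\gamma^2.$$

Take $F$ to be the scalar $\langle\Omega|V_i|\Omega\rangle$. The normal-ordered form of $V_i-F$ has no constant term, so $|\langle\sigma_i(V_i-F)\rangle|\lesssim\eta$. Equation (3) gives $N\lesssim\delta\sqrt{NTI}$. With $y=\delta^2T/\gamma$, the two bounds imply $1\lesssim y(K/N+y)$. Thus $y\gtrsim1/(1+K/N)$, which proves Theorem 2(a).

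### F. Bounding the number of non-Gaussian gates

At the Heisenberg limit, the argument above gives only one gate per lost particle. We now use the fact that even a small leak is useful to the compensator. Once a fraction $\mu\approx\varepsilon/\gamma$ of a mode has reached $E$, a suitable $F$ cancels the signal on that mode. The proof makes precise that each gate supplies $O(1)$ usable modes, each of which lasts for a time of order $\mu/\gamma$.

#### 1. Choosing the reference

Fix $0<\lambda\le\mu\le1$ with $\delta\le\gamma\mu$. We let the reference extend over additional fictitious modes $R$. In the true state these modes are maximally mixed and uncorrelated with everything else, and we include their purification in $\Psi$. Writing $c_R$ and $c_{SE}$ for components of $c$,

$$\|c\|_\Psi^2=\|c_{SE}\|_\Psi^2+\tfrac12|c_R|^2.\tag{6}$$

Let $c_+$ be the component of $c$ along the creation operators of $E$. Define

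$$M_1(c)=|c|^2+|c_+|^2/\mu,\qquad M_2(c)=\lambda|c|^2+|c_R|^2,\qquad\Phi=\Phi_{M_1}+4\Phi_{M_2}.$$

Then $\Phi$ is nonnegative, starts at zero and is preserved by FLO on $S$. By Lemma 1, measurements do not increase it on average. The next lemma is proved in Appendix B.

**Lemma 2.** *By enlarging $R$ and changing the reference, we can arrange the following.*

*(i) A non-Gaussian gate increases $\Phi$ by $O(1)$.*

*(ii) At any moment, without increasing $\Phi$ or changing the physical state, we can enforce*

$$\|c\|_\Psi^2\le14\,M_2(c)\qquad\text{for all }c\in\mathcal N.\tag{7}$$

We enforce Eq. (7) at the start of each site step, and again just before its interaction.

#### 2. Copying a mode to the environment

**Lemma 3.** *At the start of a site step there are $c,d\in\mathcal N$ and a linear combination $f$ of annihilation operators of $E$ such that*

$$a_\uparrow=f+d^\dagger+c,\qquad|f|^2\le1/\mu,\qquad|d|\le1,\qquad\|c\|_\Psi\lesssim\zeta:=\|d\|_\Psi+\sqrt{\lambda/\mu}.$$

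*For $p\le\mu$, the two losses preserve Eq. (7) and lower $\Phi$ by at least $p\|d\|_\Psi^2/(2\mu)$.*

*Proof.* Write $a=a_\uparrow$. Define $d\in\mathcal N$ by $M_1(d,x)=(a^\dagger,x)$ for all $x\in\mathcal N$. Then $M_1(d)\le|d|\le M_1(d)^{1/2}$, so $M_1(d)\le1$. Put $f=(d_+)^\dagger/\mu$. The bounds on $|d|$ and $|f|$ follow.

The definition of $d$ says that $a^\dagger-d-f^\dagger$ is orthogonal to $\mathcal N$. Its adjoint $c$ therefore lies in $\mathcal N$. Moreover $|c|^2\le|a-f|^2\le2/\mu$ and $|c_R|=|d_R|$. Equations (6) and (7) give

$$\|c\|_\Psi^2\le28\big(\lambda/\mu+\|d\|_\Psi^2\big).$$

After the $\uparrow$ loss, the reference is $U\mathcal NU^\dagger\oplus\mathbb C\,UbU^\dagger$. The two summands are orthogonal for both forms, and the second annihilates the state. On the first, $\|\cdot\|_\Psi$ and $M_2$ are unchanged, while $M_1(x)$ grows by $(p/\mu)|(a^\dagger,x)|^2$. Thus $\Phi_{M_2}$ and Eq. (7) are preserved, and the Sherman–Morrison formula gives

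$$\Delta\Phi_{M_1}=-\frac{(p/\mu)\,\|d\|_\Psi^2}{1+(p/\mu)M_1(d)}.$$

The same calculation shows that the $\downarrow$ loss preserves Eq. (7) and does not increase $\Phi$. ∎

#### 3. Cancelling the signal

We can now replace the $\uparrow$ mode in the interaction by $f$.

**Lemma 4.** *There is a Hermitian operator*

$$W=F_0+F_1n_\downarrow+F_2a_\downarrow+a_\downarrow^\dagger F_2^\dagger$$

*with $F_0=\alpha_0+\alpha_1f^\dagger f$, $F_1=\alpha_2+f^\dagger f$, $F_2=\alpha_3f+\alpha_4f^\dagger$ and $\alpha_k=O(1)$, such that $|\langle\sigma_i(V_i-W)\rangle|\lesssim\zeta$ at the start of the step.*

*Proof.* Write $A\approx B$ if $|\langle Y(A-B)\rangle|\lesssim\zeta$ for every contraction $Y$ on the bookkeeping qubits. This relation respects adjoints. Put $g=a-d^\dagger=f+c$, so that $|g|\le2$.

Consider an even monomial $m(a)$ in the site operators, ordered with any $a^\dagger$ on the far left and any $a$ on the far right. We have $m(f)=m(g-c)\approx m(g)$. Indeed, each additional term ends in $c$ or begins with $c^\dagger$, and its remaining factors are bounded. A term containing both is $O(\zeta^2)$, and $\zeta\le2$.

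Next expand $m(g)=m(a-d^\dagger)$, moving each $d$ to the right and each $d^\dagger$ to the left. Terms that retain either operator are $\approx0$. Each contraction is bounded and lowers the degree by two. Hence $m(a)\approx m(f)+m'$, where $m'$ is an even polynomial of lower degree in the site operators, with bounded coefficients.

Apply this to $V_i=a^\dagger n_\downarrow a$, then to the quadratic remainder, and take the Hermitian part. ∎

Let $b$ be the mode that receives the $\downarrow$ loss in this step, and choose

$$F=F_0+\frac{F_1b^\dagger b}{p}+\frac{F_2b+b^\dagger F_2^\dagger}{\sqrt p}.\tag{8}$$

Since $b$ starts empty, $\langle\sigma_iF\rangle$ after the losses equals $\langle\sigma_iW\rangle$ before them. The losses change $\langle\sigma_iV_i\rangle$ by $O(p)$. The first term in Eq. (3) is therefore $O(\delta\tau\zeta)$.

For the second term, Lemma 3 gives $\|f\|_\Psi=O(1)$, so $\|f^\dagger f\Psi\|\lesssim\mu^{-1/2}$. Also $\|F_2\|\lesssim\mu^{-1/2}$. With Eq. (2), these yield $\langle F^2\rangle\lesssim1/(p\mu)$. Setting $J=\mathbb E\sum\tau\|d\|_\Psi^2$, Eq. (3) becomes

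$$1\lesssim\delta\sqrt{\frac{TJ}{N}}+\delta T\sqrt{\frac\lambda\mu}+\frac{\delta^2T}{\gamma\mu}.\tag{9}$$

#### 4. Combining the estimates

It remains to count the quasiparticles created by the interaction and the compensation. For both $M_1$ and $M_2$ we have $M(c)\ge\lambda|c|^2$. We also have $\|\mathcal X\|=O(1)$, directly for $M_1$ and by Eq. (7) for $M_2$. Since $|\xi_i|\le1$, the interaction has $\|\mathcal Y\|\lesssim\tau/\sqrt\lambda$, and it adds $O(\tau/\sqrt\lambda)$ to $\Phi$. Appendix C shows that the compensation adds

$$O\Big(\frac{\delta\tau}{\mu\sqrt\lambda}+\frac{\delta^2\tau}{\gamma\mu^2\lambda}\Big).\tag{10}$$

Together with Lemmas 2 and 3, this gives

$$\frac\gamma\mu J\lesssim K+NT\Big(\frac1{\sqrt\lambda}+\frac{\delta}{\mu\sqrt\lambda}+\frac{\delta^2}{\gamma\mu^2\lambda}\Big).\tag{11}$$

For a small constant $\kappa$, choose

$$\lambda=\delta/\gamma,\qquad\mu=\theta^2\lambda/\kappa.$$

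If $8\kappa_0\le\kappa^4$, the hypothesis of Theorem 2(b) gives $\theta^4\sqrt\lambda\le\kappa^2\gamma$. In particular $\lambda\le\mu\le1$ and $\delta\le\gamma\mu$, as required. Square Eq. (9), insert Eq. (11) and use $\delta T\le8\theta$:

$$1\lesssim\frac{\theta^3\lambda^2K}{\kappa N}+\frac{\theta^4\sqrt\lambda}{\kappa\gamma}+\theta^2\sqrt\lambda+\kappa\lesssim\frac{\theta^3\lambda^2K}{\kappa N}+\kappa.$$

The implied constants do not depend on $\kappa$. Fixing $\kappa$ small enough yields $K\gtrsim N/(\theta^3\lambda^2)$, which proves Theorem 2(b).

## III. Discussion

Under particle loss, the Hubbard interaction can still be learned at the Heisenberg limit, but Gaussian resources no longer suffice. Without non-Gaussian gates, the worst-case time is $\Theta(\gamma/\varepsilon^2)$. With time $O(1/\varepsilon)$, the gate count is $\Theta(\gamma^2/\varepsilon^2)$ per site. Almost all syndrome measurements in Section II B find no error. Nevertheless, larger codes, sharing across sites and adaptive Gaussian measurements can save only a constant factor. The heralded protocol shows that the cost comes entirely from the losses being unobserved.

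We have treated FLO and ancillae as free and noiseless. This strengthens the lower bounds, but our protocols have not been optimized for their number of FLO pulses.

Two questions remain open. First, our bounds match at the two ends of the tradeoff between $T$ and $K$, but not between them. We conjecture that $T/\gamma+K/(N\gamma^2)\gtrsim\varepsilon^{-2}$ in the worst case, up to logarithms. Second, near a fixed nonzero interaction strength, the optimal Gaussian time lies between $\varepsilon^{-9/8}$ and $\varepsilon^{-2}$ for constant $\gamma$. It would be interesting to know whether the system's own interactions permit any improvement on the standard quantum limit.

## Appendix A: Analysis of occupation measurements

We prove Lemma 1. Let $a$ be the measured mode, with projectors $\Pi_0=aa^\dagger$ and $\Pi_1=a^\dagger a$. The modewise decomposition of pure Gaussian states [22] provides a mode $a'$, linear in the operators of the other modes, such that

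$$\Omega=(u+v\,a^\dagger a'^\dagger)\Omega',\qquad u,v\ge0,\quad u^2+v^2=1,$$

where $\Omega'$ is Gaussian and is annihilated by $a$ and $a'$. Thus

$$\mathcal N=\mathrm{span}(c_1,c_2)\oplus\mathcal N_r,\qquad c_1=ua-va'^\dagger,\quad c_2=ua'+va^\dagger,$$

with $\mathcal N_r$ supported on the remaining modes. For the two outcomes we choose

$$\mathcal N^{(0)}=\mathrm{span}(a,a')\oplus\mathcal N_r,\qquad\mathcal N^{(1)}=\mathrm{span}(a^\dagger,a'^\dagger)\oplus\mathcal N_r.$$

For a subspace $\mathcal C$ of mutually anticommuting operators, let $\hat N(\mathcal C)=\sum_kc_k^\dagger c_k$, summed over an orthonormal basis.

**The quantities $\Phi_M$.** Assume $uv\ne0$; the other case follows by continuity. Regard $Dc$ as an annihilation operator of new auxiliary modes in the vacuum, and lift $c$ to $\tilde c=c+Dc$. Up to normalization, $\Phi_M=\langle\hat N(\tilde{\mathcal N})\rangle$.

Let $\mathcal L$ be the orthogonal complement of $\tilde{\mathcal N}_r$ in $\tilde{\mathcal N}$. Let $y_0$ and $y_1$ be the normalized components of the lifts of $a'$ and $a'^\dagger$ orthogonal to $\tilde{\mathcal N}_r$. The average of $\Phi_M$ after the measurement is $\langle\hat N(\tilde{\mathcal N}_r)+Q\rangle$, where

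$$Q=\Pi_0y_0^\dagger y_0+\Pi_1y_1^\dagger y_1$$

is a projector.

Because $Da=D(a^\dagger)=0$, the formulas for $c_2$ and $c_1$ show that $y_0+\beta a^\dagger$ and $y_1+\alpha a$ lie in $\mathcal L$ for some $\alpha,\beta$. Now $y_0\Pi_0=\Pi_0(y_0+\beta a^\dagger)$ and $y_1\Pi_1=\Pi_1(y_1+\alpha a)$. So $Q$ vanishes on the kernel of $\hat N(\mathcal L)$. The nonzero eigenvalues of $\hat N(\mathcal L)$ are at least $1$, and hence $Q\le\hat N(\mathcal L)$. This proves the claim for $\Phi_M$.

**The quantity $\Phi_0$.** Let $Q_0,Q_1,Q_2$ be the spectral projectors of $c_1^\dagger c_1+c_2^\dagger c_2$, and put $\Psi_k=Q_k\Psi$. Note that $Q_1$ projects onto odd parity of the modes $a,a'$. We have

$$\Phi_0=\langle\hat N(\mathcal N)\rangle-\sum_e\|\mathcal Pe\|_\Psi^2,$$

where $e$ now runs over a Hermitian orthonormal basis of $\mathcal V_S^\perp$. Since $\sum_x\Pi_x\hat N(\mathcal N^{(x)})=Q_1+\hat N(\mathcal N_r)$, the first term falls on average by $2\|\Psi_2\|^2$.

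Write $e=e'+e_r$, with $e'\in\mathrm{span}(a',a'^\dagger)$ and $e_r=y+y^\dagger$ for some $y\in\mathcal N_r$. Choose the basis so that $e'\ne0$ for at most two of its elements. Before the measurement,

$$\mathcal Pe=y+Q_0e'Q_1+Q_1e'Q_2.$$

Afterwards, $(\mathcal P^{(x)}e)\Pi_x=(y+e'Q_1)\Pi_x$, and $y+e'Q_1$ commutes with $\Pi_x$. The term for $e$ therefore changes on average by

$$\begin{aligned}\|(y+e'Q_1)\Psi\|^2-\|(\mathcal Pe)\Psi\|^2&=\|Q_2e'\Psi_1\|^2-\|e'\Psi_2\|^2+2\,\mathrm{Re}\,\langle(y+y^\dagger)\Psi_2|e'\Psi_1\rangle\\&=\|Q_2e'\Psi_1+e_r\Psi_2\|^2-\tfrac12\|\Psi_2\|^2.\end{aligned}$$

Here we used $e'y=-ye'$ and $e'^2+e_r^2=\frac12$. The change is zero when $e'=0$. So the sum over $e$ falls by at most $\|\Psi_2\|^2$, and $\Phi_0$ does not increase on average. ∎

## Appendix B: Resetting the reference

We prove Lemma 2. Let $\mathcal U\subset\mathcal V_{SE}$ be a subspace of dimension $2w$ that is closed under adjoints. Add two copies of $\mathcal U$ to $R$, and denote the copies of $x$ by $x'$ and $x''$. *Resetting $\mathcal U$* replaces $\mathcal N$ by

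$$\mathcal N^{\rm new}=\{c-c_{\mathcal U}+(c_{\mathcal U})':c\in\mathcal N\}\oplus\{x+ix'':x\in\mathcal U\}.$$

This moves the reference's content of $\mathcal U$ into $R$ and pairs $\mathcal U$ maximally with the second copy. It again defines a pure Gaussian state.

Let $\mathcal N_0=\{c\in\mathcal N:c_{\mathcal U}=0\}$. This subspace is common to both references, and has codimension at most $4w$ in the new one. Since $\|c\|_\Psi^2\le M_1(c)$, the reset raises $\Phi_{M_1}$ by at most $4w$.

For $M_2$, the two summands are orthogonal. On the second, $\|x+ix''\|_\Psi^2\le\frac32|x|^2\le\frac32M_2(x+ix'')$, so it contributes at most $3w$. Identify the first summand with $\mathcal N$. The new form on it is

$$M_2^{\rm new}(c)=M_2(c)+|c_{\mathcal U}|^2.$$

The orthogonal complement $\mathcal N_1$ of $\mathcal N_0$ is the same for the old and new forms, and has dimension at most $2w$. Only the contribution of $\mathcal N_1$ changes.

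**(i)** Reset the modes of the gate, and then apply the gate at fixed reference. The gate commutes with the first summand, and the bounds above hold whatever it does to those modes. On the first summand, the new seminorm is at most $\|c\|_\Psi+\sqrt2|c_{\mathcal U}|$. By Cauchy–Schwarz, each Rayleigh quotient $\|c\|_\Psi^2/M_2(c)$ grows by at most $2$. By the min–max principle, so does each eigenvalue on $\mathcal N_1$. Hence $\Phi_{M_2}$ grows by at most $7w$, and $\Phi$ grows by $O(1)$.

**(ii)** Put $A(c)=\|c_{SE}\|_\Psi^2=(c_{SE},\Gamma c_{SE})$, where $0\le\Gamma\le1$. Let $\Lambda$ be the largest eigenvalue of $A$ relative to $M_2$ on $\mathcal N$, with eigenvector $c_*$. If $\Lambda\le13$, Eq. (7) follows from Eq. (6).

Otherwise, reset a two-dimensional $\mathcal U$ containing $\Gamma(c_*)_{SE}$. Since $\Gamma^2\le\Gamma$,

$$|A(c_*,c)|^2\le A(c_*)\,|c_{\mathcal U}|^2.$$

Because $A(c_*,c)=\Lambda M_2(c_*,c)$, this shows that $c_*\in\mathcal N_1$. It also gives $A(c_*)\le|(c_*)_{\mathcal U}|^2$.

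Let $\Lambda'$ be the other eigenvalue of $A$ on $\mathcal N_1$, or zero if $\dim\mathcal N_1=1$. For $c\in\mathcal N_1$,

$$A(c)\le\Lambda'M_2(c)+\frac{|A(c_*,c)|^2}{A(c_*)}\le\Lambda'M_2(c)+|c_{\mathcal U}|^2.$$

Also $A^{\rm new}(c)^{1/2}\le A(c)^{1/2}+|c_{\mathcal U}|$. It follows that $A^{\rm new}\le(\Lambda'+4)M_2^{\rm new}$ on $\mathcal N_1$, and that $A^{\rm new}(c_*)\le4M_2^{\rm new}(c_*)$. The trace of $A$ on $\mathcal N_1$ therefore drops from $\Lambda+\Lambda'$ to at most $\Lambda'+8$.

The term $\frac12|c_R|^2$ contributes at most $1$ on $\mathcal N_1$, and the second summand contributes at most $3$. So $\Delta\Phi_{M_2}\le12-\Lambda<-1$, while $\Delta\Phi_{M_1}\le4$. Thus $\Phi$ does not increase. Since $\Phi_{M_2}\ge0$, finitely many such resets enforce Eq. (7). ∎

## Appendix C: Analysis of the compensating unitary

We prove Eq. (10). Fix $M\in\{M_1,M_2\}$, and let $U$ be the beamsplitter of the $\downarrow$ loss. We use only that the operators $F_k$ in Eq. (8) act on one mode and have norm $O(1/\mu)$.

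Call a vector $\phi$ *tame* if $\|\phi\|=O(1)$ and $\|b\phi\|=O(\sqrt p)$. For $|s|\le\delta\tau$, the unitary $G_s=e^{isz_iF}$ maps tame vectors to tame vectors. This follows from $\|b\phi\|=\|b^\dagger b\phi\|$ and

$$\|[b^\dagger b,G_s]\|\le\delta\tau\|[b^\dagger b,F]\|\lesssim\frac{\delta\tau}{\mu\sqrt p}\lesssim\sqrt p,$$

where we used $\delta\le\gamma\mu$.

The reference is the $M$-orthogonal sum of an *old* part, transported by $U$, and the line through $UbU^\dagger$. The map $\mathcal X$ vanishes on that line. By Eqs. (2) and (7), $\Psi$ is tame, and so is $c\Psi$ for every old $c$ with $M(c)\le1$.

Write an element of the reference as $c=c_r+\alpha b+\beta b^\dagger$. Then $|\beta|\le\sqrt p\,|c|$, and $|\alpha|\le\sqrt p\,|c|$ if $c$ is old. The commutator $[c_r,F]$ has the same dependence on $b$ as $F$, and

$$[b,F]=F_1b/p+F_2^\dagger/\sqrt p.$$

For old $c$, it follows that

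$$[c,F]=\frac{|c|}\mu\Big(B_0+\frac{B_1b}{\sqrt p}+\frac{b^\dagger B_2}{\sqrt p}+\frac{b^\dagger B_3b}{p}\Big),\qquad\|B_k\|=O(1).$$

The matrix elements of this operator between tame vectors are $O(|c|/\mu)$. Its norm on a tame vector is $O(|c|/(\mu\sqrt p))$. By the formula for $[b,F]$, the latter bound holds for every $c$ in the reference.

Now use $|c|\le\lambda^{-1/2}$ for $M(c)\le1$, together with

$$\mathcal Yc=i\int_0^{\delta\tau}z_i\,G_s^\dagger[c,F]G_s\Psi\,ds.$$

We obtain $\|\mathcal Y\|^2\lesssim\delta^2\tau^2/(\mu^2p\lambda)$. For old $c,c'$ of unit $M$-norm we also obtain $|\langle c'\Psi|\mathcal Yc\rangle|\lesssim\delta\tau/(\mu\sqrt\lambda)$. Only the old part contributes to $\mathrm{tr}\,\mathcal X^\dagger\mathcal Y$, and $\mathcal Y$ has rank at most four. The identity in Eq. (5) now gives Eq. (10). ∎

## Appendix D: Root-mean-square error of the frequency estimates

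We recall the RPE argument [16] in the two forms used above. Let $\nu\in[-1,1]$. For $0\le j\le\ell$, suppose that time $O(2^j)$ yields a sample of a uniformly bounded complex variable whose mean is within $1/4$ of $e^{-i\nu2^j}$. Say that level $j$ *fails* if its sample mean is more than $1/2$ from this value. By Hoeffding's inequality, the failure probability decays exponentially in the number of samples.

Start from $\hat\nu_{-1}=0$. Let $\hat\nu_j$ be the frequency nearest to $\hat\nu_{j-1}$ that matches the phase of the $j$th sample mean. By induction, $|\hat\nu_j-\nu|\le(\pi/6)2^{-j}$ until the first failure. Since $|\hat\nu_k-\hat\nu_{k-1}|\le\pi2^{-k}$ always, a first failure at level $j$ leaves a final error $O(2^{-j})$.

With $O(\ell-j+1)$ samples, level $j$ fails with probability at most $8^{j-\ell}$. The root-mean-square error is then $O(2^{-\ell})$, and the total time is $O(2^\ell)$. Theorems 1(a) and 1(c) use $2^\ell=\Theta(1/\varepsilon)$.

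For Theorem 1(b), let $2^\ell$ be the largest power of two not exceeding $1/\gamma$, and make the reshaping bias at most $\varepsilon/(4\gamma)$. Use $O(\ell-j+1+\log(\gamma/\varepsilon))$ samples for $j<\ell$, and $\Theta(\gamma^2/\varepsilon^2)$ samples at level $\ell$. Level $j$ then fails with probability at most $(\varepsilon/\gamma)^28^{j-\ell}$. If no level fails, the final error is $O(\gamma)$ times the error of the last sample mean. The mean-square error is therefore $O(\varepsilon^2)$, and the total time is $O(\gamma/\varepsilon^2)$. In both cases, rescaling $\varepsilon$ by a constant gives the stated accuracy.
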